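# BI-CROSS-VALIDATION WITH ORACLE LOSS FOR THE NONNEGATIVE MATRIX FACTORIZATION AND OTHER OUTER PRODUCT MODELS

Claude

*Autonomous unpublished manuscript*

We give a refitted form of bi-cross-validation that estimates the realized loss of any outer product model of bounded rank, up to a term common to all models. The fits must be global or nearly global optimizers, but they need not be continuous or stable. The signal must be close to an incoherent low rank matrix, with singular values of any size. The noise entries must be independent and subexponential with variances bounded below, but their distributions are unknown and may all differ. For nonnegative $n\times n$ data and ranks up to a small power of $n$, the method chooses among least squares nonnegative matrix factorizations, $k$-means fits and truncated SVDs with a loss whose ratio to the oracle's tends to one. The guarantee holds when each refit leaves out between $n$ and $n^{3/2}$ entries, up to logarithmic factors. Rank one examples show that neither exponent can be improved for this criterion.

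## 1. Introduction

An outer product model approximates a data matrix $X\in\mathbb R^{m\times n}$ by a member of a set $K$ of matrices of rank at most $k$. The truncated singular value decomposition (SVD), the nonnegative matrix factorization (NMF) of Lee and Seung (1999) and $k$-means clustering correspond to different sets $K$. Suppose that $X=\mu+Z$ is signal plus noise, and that we have fit several such models. We would like to know which fit is closest to $\mu$.

Owen and Perry (2009), building on Gabriel (2002), proposed bi-cross-validation (BCV) for this purpose. One partitions

$$X=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\tag{1.1}$$

fits the model to $D$, and predicts $A$ with the help of $B$ and $C$. Their aim was a tool that serves all outer product models, and they judged it against an oracle who sees the realized loss of each fit to the whole of $X$. They conjectured from examples and a rank one analysis that small holdouts overfit and large ones underfit, and they left the right size open.

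For the SVD, random matrix theory supplies formulas with which a holdout can be calibrated. We know of no such formulas for the NMF of general rank. Its fit solves a nonconvex problem, and a small change in the data can move the solution a long way. It is then unclear why a fit to part of the data should say anything about the loss of the fit to all of it. The precision needed is also high. When $m=n$, the competing losses are of order $n$, which is the order of the standard deviation of $\|Z\|_F^2$.

Our main goal is to show that a version of BCV matches the oracle nonetheless. We use the $(2\times2)$-fold BCV prediction for the SVD as a pilot estimate, whatever model is being judged. We then overwrite a small set of entries by their pilot values and refit the model. For independent subexponential noise and a nearly low rank incoherent signal, Theorem 1 shows that the resulting criterion tracks the realized loss of the globally optimal fit over any closed set of low rank matrices. For square matrices, bounded rank and losses of order $n$, the error is of order $n^{7/8}$ up to logarithms. To our knowledge, no earlier rule has been shown to attain the oracle loss for the NMF or for $k$-means in this setting.

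The proof does not show that the refit is near the original fit. The loss depends on $\mu$ through a single inner product, and we show that this one number is stable.

Our second goal is to find the holdout sizes that work for all models at once. For square matrices they lie between $n$ and $n^{3/2}$ entries. Theorem 2 shows that both exponents are sharp for our criterion.

Section 2 collects background. Section 3 defines the method and states the main theorem. Section 4 shows why very sparse signals must be excluded. Section 5 specializes to the NMF and related models. Section 6 proves the main theorem, Section 7 treats holdouts of the wrong size, and Section 8 discusses what remains open.

### 1.1. Related methods

Perry (2009) computes the asymptotic bias of BCV for the SVD in Gaussian white noise, and finds a holdout fraction at which its expected value points to the oracle rank. Owen and Wang (2016) apply that fraction to heteroscedastic factor analysis in simulations. Gavish and Donoho (2014) and Donoho, Gavish and Romanov (2023) obtain optimal singular value thresholds. These analyses are specific to spectral methods. Fu and Perry (2020) adapt Gabriel's holdouts to $k$-means, with the aim of recovering the number of clusters.

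Scattered holdouts go back to Wold (1978). Li, Levina and Zhu (2020) impute such entries by low rank completion before fitting network models. The closest predecessor of our criterion is that of Chaudhuri and Chatterjee (2023), who choose the full data fit nearest to a cross-validated pilot and obtain optimal rates up to logarithmic factors. The first term of our criterion is of their kind. The second is a correction that yields leading constant one.

Asymptotic optimality of cross-validation is classical for linear estimators [Li (1987)]. High dimensional results usually rest on stability, as in the treatment of smooth strongly convex problems by Zou, Rahnama Rad and Maleki (2026). Optimizers of random nonconvex functions are often unstable [Chatterjee (2014)].

Covariance penalties [Efron (2004)], added noise [Breiman (1992); Tian (2020); Oliveira, Lei and Tibshirani (2024)] and data thinning [Neufeld et al. (2024)] apply to irregular fits, but require a model for the noise. Wild refitting [Wainwright (2025)] allows heterogeneous noise and produces upper bounds on the error.

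Two devices in our proof are borrowed. Controlling the derivative of a convex function through its values is standard for spin glasses [Panchenko (2013)]. Perturbing the noise by an amount too small to detect is the method of Chatterjee (2019) for bounding fluctuations from below.

## 2. Background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Entries are indexed by $e=(i,j)$. For a set $H$ of entries, $Y_H$ agrees with $Y$ on $H$ and is zero elsewhere. Scalar functions act entrywise, and $\circ$ is the entrywise product.

Throughout, $\sqrt n\le m\le n$. We fix $a\ge1$, put $b=(\log n)^a$, and take $n$ larger than a constant depending on $a$. The symbol $\Lambda$ denotes a power of $\log n$ whose exponent depends only on $a$ and may change from line to line. We write $x\lesssim y$ for $x\le\Lambda y$.

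Let $\phi$ be twice continuously differentiable on $\mathbb R$, with $1/b\le\phi''\le b$. We measure error by the divergence

$$\Delta(Y,M)=\sum_e\big[\phi(Y_e)-\phi(M_e)-\phi'(M_e)(Y_e-M_e)\big].$$

It lies between $\|Y-M\|^2/(2b)$ and $b\|Y-M\|^2/2$. The main case is $\phi(x)=x^2/2$, which we call squared error. Expanding both sides verifies that

$$\Delta(Y,M)=\Delta(Y,N)+\Delta(N,M)-\langle Y-N,\phi'(M)-\phi'(N)\rangle.\tag{2.1}$$

A *model* is a nonempty closed set $K\subset\mathbb R^{m\times n}$. It has *dimension at most $p$* if its intersection with any closed ball of radius $r$ contains an $(r/n^4)$-net of at most $n^p$ points.

**Lemma 1.** *A model whose members have rank at most $k$ has dimension at most $32kn$.*

*Proof.* Fix $M_0$ in the intersection. For any other member $M$, the matrix $(M-M_0)/(2r)$ has norm at most 1 and rank at most $l=\min(2k,m)$. By the SVD it is a product of $m\times l$ and $l\times n$ factors with entries in $[-1,1]$. Rounding these entries to multiples of $n^{-7}$ moves the product by at most $2n^{-5}$ in norm. There are at most $(2n^7+1)^{4kn}\le n^{32kn}$ outcomes, and members with the same outcome are within $8r/n^5\le r/n^4$ of each other. Keep one member per outcome. □

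We use three standard facts [Boucheron, Lugosi and Massart (2013), Chapters 2 and 3]. Let each of $S_1,\dots,S_J$ be a sum of independent mean zero terms.

- (Hoeffding) If the terms of $S_i$ have absolute bounds whose squares sum to at most $s^2$, then $\Pr(|S_i|>sx)\le2e^{-x^2/2}$. If this is so for every $i$, then $\mathbb E\max_i|S_i|\le s\sqrt{2\log2J}$.
- (Bernstein) If all terms are bounded by $s$ and each $S_i$ has variance at most $v$, then $\mathbb E\max_i|S_i|\le\sqrt{2v\log2J}+s\log2J$.
- (Efron–Stein) A function $f$ of independent variables has variance at most $\sum_e\mathbb E(f-f^{(e)})_+^2$, where $f^{(e)}$ is its value after variable $e$ is resampled.

## 3. Refitted bi-cross-validation

The method has two integer parameters, a pilot rank $q$ and a number of folds $V$. A *fit* of the model $K$ is a measurable map $Y\mapsto M(Y)\in K$ with

$$\Delta(Y,M(Y))\le\min_{M\in K}\Delta(Y,M)+n/V.$$

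Put $\widehat M=M(X)$. The realized loss is $L(K)=\Delta(\mu,\widehat M)$.

### 3.1. Leaving out a quadrant

Split the rows into two fixed halves, as equal in size as possible, and do the same for the columns. Each of the four quadrants $Q$ plays the role of $A$ in (1.1) in turn. On that quadrant, define the pilot $P$ to be the BCV prediction

$$B(\widehat D^{(q)})^+C,$$

where $\widehat D^{(q)}$ is the SVD of $D$ truncated to $q$ terms and $+$ is the Moore–Penrose inverse. Let $\hat\sigma_Q^2$ be the mean squared entry of $D-\widehat D^{(q)}$. Neither $P_Q$ nor $\hat\sigma_Q$ uses the data in $Q$.

By (2.1),

$$L(K)-\Delta(\mu,P)=\Delta(P,\widehat M)-\langle\mu-P,\phi'(\widehat M)-\phi'(P)\rangle.\tag{3.1}$$

The term $\Delta(\mu,P)$ is the same for every model, and $\Delta(P,\widehat M)$ is observed. Only the inner product has to be estimated.

### 3.2. Leaving out scattered entries

Give each entry an independent uniform label in $\{1,\dots,V\}$, and let $H(Q,v)$ be the set of entries of $Q$ with label $v$. For such a set $H$, let $X^H$ be $X$ with its entries in $H$ replaced by those of $P$. The refit is $M^H=M(X^H)$. It is computed from a complete matrix, so no missing data algorithm is needed.

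Let $\psi_Q$ clip its argument to $[-\tau_Q,\tau_Q]$, where $\tau_Q=\hat\sigma_Q/\sqrt V$. The refitted BCV criterion is

$$\mathrm{RBCV}(K)=\Delta(P,\widehat M)-\sum_Q\sum_{v=1}^V\ \sum_{e\in H(Q,v)}(X_e-P_e)\,\psi_Q\big(\phi'(M_e^{H(Q,v)})-\phi'(P_e)\big).\tag{3.2}$$

We choose the model that minimizes (3.2), and report its fit to the full data.

### 3.3. Comparison with the oracle

We make two assumptions.

**(A1)** The $Z_e$ are independent with mean zero, $\operatorname{Var}(Z_e)\ge1/b$ and $\mathbb E\exp(|Z_e|/b)\le2$.

**(A2)** The signal is $\mu=S+F$, where $\operatorname{rank}(S)\le q\le b$ and $\max_e|F_e|\le b/\sqrt m$. Each row of $S$ is a linear combination of the rows in the opposite half, with a coefficient vector of norm at most $b/\sqrt m$. The same holds for columns, with bound $b/\sqrt n$.

The condition on rows is a form of incoherence. Suppose that the matrix of left singular vectors of $S$ has rows of norm at most $b/(2\sqrt m)$, and that each half of it has smallest singular value at least $1/2$. Then the minimum norm coefficients satisfy (A2). There is no condition on the singular values of $S$, so strong, weak and undetectable factors may all be present. The pilot rank is only an upper bound, and $\mu$ need not belong to any of the models.

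**Theorem 1.** *Assume (A1) and (A2), let $\sqrt n\le V\le m$, and put*

$$\varepsilon=\Big(\frac{\sqrt n}{V}\Big)^{1/2}+\Big(\frac Vm\Big)^{1/2}.$$

*Let $K$ be any model of dimension at most $p$, where $p\ge n$. For every $\delta\in(0,1)$, with probability at least $1-\delta-n^{-2}$,*

$$\big|\mathrm{RBCV}(K)+\Delta(\mu,P)-L(K)\big|\le\frac{\Lambda\varepsilon}{\delta}\,\big(L(K)+p\big).$$

*The same holds if the sum over $v$ in (3.2) is replaced by $V$ times its first term.*

The proof is in Section 6. The last sentence means that four refits per model suffice. For $m=n$, taking $V$ near $n^{3/4}$ makes $\varepsilon$ of order $n^{-1/8}$.

**Corollary 1.** *In the setting of Theorem 1, let $\widehat K$ minimize RBCV over models $K_1,\dots,K_J$ of dimension at most $p$. If $\eta=\Lambda J\varepsilon/\delta\le1/2$, then with probability at least $1-\delta-Jn^{-2}$,*

$$L(\widehat K)\le(1+4\eta)\min_jL(K_j)+4\eta p.$$

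*Proof.* Apply Theorem 1 to each model with $\delta/J$ in place of $\delta$. When all $J$ bounds hold, $(1-\eta)L(\widehat K)\le(1+\eta)\min_jL(K_j)+2\eta p$. □

## 4. Exceptions

Owen and Perry (2009) point out that BCV misses a signal confined to one row. When the noise distributions are unknown, every method has this difficulty.

Take $m=n$ and squared error. Let $K_0=\{0\}$, and let $K_1$ consist of the matrices that vanish outside the first row. Generate $X$ by adding independent random values $\pm2$ to the first row of a standard Gaussian matrix.

If the added values count as noise, then $\mu=0$, and the two losses are $0$ and about $5n/2$. If we condition on them and count them as signal, the losses are $2n$ and about $n/2$. Both readings satisfy (A1), and they give the same distribution of $X$. Under one of them, any selection rule has excess loss at least $n$ with probability at least $1/2-o(1)$. So the incoherence in (A2) cannot simply be dropped.

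The same models explain why (3.2) is not a sum of squared held out residuals. Let $\mu=P=0$, with standard Gaussian noise. The refit of $K_1$ copies the imputed zeros, so its held out residuals equal those of $K_0$, although its loss is about $n/2$. The first term of (3.2) records that loss exactly.

## 5. The NMF and other outer product models

By Lemma 1, Theorem 1 covers the SVD, the NMF, $k$-means, the semi-discrete decomposition, block models and sparse factorizations. Models of different types can be compared with each other.

It also covers the NMF fit by Poisson likelihood, provided that the entries of $\mu$ and of the members of $K$ lie in $[1/b,b]$. Take $\phi(x)=x\log x-x$ on that interval and continue it quadratically. Minimizing $\Delta(X,M)$ then maximizes $\sum_e(X_e\log M_e-M_e)$, and $L(K)$ is the Kullback–Leibler loss.

For the three most familiar least squares models, we can remove the additive term from Corollary 1.

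**Corollary 2.** *Assume (A1) and (A2), with $m\ge n^{1/2+c}$ for a fixed $c>0$. Suppose that $X$ is nonnegative, or that at least $n/b$ columns of $\mu$ have squared norm at least $m/b$. Use squared error and $V=\lceil m^{1/2}n^{1/4}\rceil$. Let the candidates be any fixed list of exact least squares NMF, row $k$-means and SVD fits with $k\le k_{\max}$, where $1\le k_{\max}\le n^{c/10}$. Then*

$$\frac{L(\widehat K)}{\min_jL(K_j)}=1+O_p\big(\Lambda k_{\max}^2n^{-c/4}\big)=1+o_p(1).$$

*Proof.* Here $\varepsilon\le3n^{-c/4}$, $J=O(k_{\max})$ and $p=32k_{\max}n$. By Corollary 1, it is enough to show that $\min_jL(K_j)\gtrsim n$ with probability tending to one.

Each model is closed under multiplying one column by a positive number. Optimality therefore gives $\langle X_j-\widehat M_j,\widehat M_j\rangle=0$ for each column $j$. Thus $\widehat M_j$ lies on the sphere with center $X_j/2$ and radius $\|X_j\|/2$, and

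$$\|\widehat M_j-\mu_j\|\ge\frac12\Big|\|\mu_j+Z_j\|-\|\mu_j-Z_j\|\Big|\ge\frac{|\langle\mu_j,Z_j\rangle|}{\|\mu_j\|+\|Z_j\|}.$$

If $X\ge0$, then $\mu_e\ge\mathbb E|Z_e|/2\gtrsim1$ by (A1) and Hölder's inequality. In either case, at least $n/b$ columns have $\|\mu_j\|^2\gtrsim m$. With probability tending to one $\max_e|Z_e|\lesssim1$, and then $\|Z_j\|\lesssim\|\mu_j\|$ for those columns.

Every candidate then has loss $\gtrsim\sum_j\zeta_j^2$, where $\zeta_j=\langle\mu_j,Z_j\rangle/\|\mu_j\|$ and the sum is over those columns. The $\zeta_j$ are independent, with $\mathbb E\zeta_j^2\ge1/b$ and $\mathbb E\zeta_j^4\lesssim1$. Chebyshev's inequality completes the proof. □

## 6. Distribution theory

This section proves Theorem 1. We first reduce to bounded noise.

The event $\max_e|Z_e|\le12b\log n$ has probability at least $1-2n^{-10}$. Conditioning on it keeps the entries independent. By Cauchy–Schwarz, it moves each mean by at most $n^{-5}$ and leaves each variance at least $1/(2b)$. So (A1) and (A2) hold for the conditional mean, with a larger $a$. This change of $\mu$ alters the right side of (3.1) by $\lesssim\rho/n^4$ on the event of Lemma 3 below, and it preserves the bound on $\rho$ given there. We may therefore assume that $|Z_e|\le\ell$ for a number $\ell\lesssim1$.

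### 6.1. The pilot

The first lemma is a noisy counterpart of the self-consistency lemma of Owen and Perry (2009). Related bounds for a missing block appear in Cai, Cai and Zhang (2016).

**Lemma 2.** *With probability at least $1-n^{-3}$, each quadrant $Q$ satisfies*

$$\max_{e\in Q}|P_e-\mu_e|\lesssim m^{-1/2}\quad\text{and}\quad1\lesssim\hat\sigma_Q\lesssim1.\tag{6.1}$$

*Proof.* Let $N=F+Z$, and write $D=S_D+N_D$ for the retained block. Hoeffding's inequality, applied over $(1/4)$-nets of the two unit spheres, bounds the operator norm of the noise by $\Lambda\sqrt n$. Also $\|F\|\lesssim\sqrt n$. A second application, to $\sum N_e^2$, shows that outside an event of probability $n^{-10}$,

$$\nu:=\|N_D\|_{\rm op}\lesssim\sqrt n\quad\text{and}\quad mn\lesssim\|N_D\|^2\lesssim mn.$$

Let $d_1\ge d_2\ge\cdots$ be the singular values of $D$. Since $S_D$ has rank at most $q$, Weyl's inequalities give $d_{q+1}\le\nu$ and

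$$\|N_D\|^2-2q\nu^2\le\sum_{l>q}d_l^2\le\|N_D\|^2.$$

As $m\ge\sqrt n$, the left side is $\gtrsim mn$. This proves the claim about $\hat\sigma_Q$, and shows that $d_{q+1}\gtrsim\sqrt n$. If $q=0$, then $P=S=0$ and we are done.

Otherwise let $G=(\widehat D^{(q)})^+$. Then $\|G\|_{\rm op}\lesssim n^{-1/2}$, the matrices $DG$ and $GD$ are orthogonal projections, and $DGD=\widehat D^{(q)}$. Substituting $S_D=D-N_D$ gives

$$\|S_DG\|_{\rm op}+\|GS_D\|_{\rm op}\lesssim1,\qquad\|S_DGS_D-S_D\|_{\rm op}\le4\nu+\nu^2\|G\|_{\rm op}\lesssim\sqrt n.$$

Fix $(i,j)\in Q$, and let $\alpha$ and $\beta$ be the coefficient vectors from (A2) for row $i$ and column $j$. Row $i$ of $B$ is $\alpha'S_D+x'$ and column $j$ of $C$ is $S_D\beta+y$, where $x$ and $y$ are parts of $N$. Also $S_{ij}=\alpha'S_D\beta$. Therefore

$$P_{ij}-S_{ij}=\alpha'(S_DGS_D-S_D)\beta+x'GS_D\beta+\alpha'S_DGy+x'Gy.$$

The vectors $x$ and $y$ are independent of $D$, with $\|\mathbb Ex\|\le b\sqrt{n/m}$ and $\|\mathbb Ey\|\le b$. For a vector $g$ of suitable length determined by $D$, Hoeffding's inequality gives $|x'g|\lesssim\sqrt{n/m}\,\|g\|$, or $|y'g|\lesssim\|g\|$, except with probability $n^{-10}$.

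Apply this to the two middle terms, and to the $q$ pairs of singular vectors of $G$ in the last term. All four terms are then $\lesssim m^{-1/2}$, as is $|F_{ij}|$. A union bound finishes the proof. □

### 6.2. Localizing the fits

Write $U(M)=\phi'(M)-\phi'(\mu)$. By (2.1), minimizing $\Delta(\mu+N,M)$ over $M$ is the same as maximizing

$$\langle N,U(M)\rangle-\Delta(\mu,M).\tag{6.2}$$

Let $M_0$ attain $L_0=\min_{M\in K}\Delta(\mu,M)$.

**Lemma 3.** *There is a nonrandom $\rho\ge\|M_0-\mu\|$ with $p\le\rho^2\lesssim L_0+p$ such that, with probability at least $1-2n^{-3}$, (6.1) holds and $\widehat M$ and all the refits lie within distance $\rho$ of $\mu$.*

*Proof.* Condition on the labels, and let $N$ be $Z$ or one of the $4V$ matrices $Z-Z_H$. For $l\ge0$, take a net of the part of $K$ within $r_l=2^l\sqrt p$ of $\mu$. Apply Hoeffding's inequality at each net point with $x^2=2(p+10)\log n+2l$. Moving off the net costs at most $b\|N\|r_l/n^4\le r_l$. So with probability at least $1-4n^{-10}$,

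$$|\langle N,U(M)\rangle|\lesssim r_l\sqrt{p+l}\le r_l\sqrt p+r_l^{3/2}$$

for all $l$ and all $M\in K$ with $\|M-\mu\|\le r_l$. The smallest admissible $l$ has $r_l\le2\|M-\mu\|+\sqrt p$. Young's inequality then gives

$$|\langle N,U(M)\rangle|\le\tfrac14\Delta(\mu,M)+\Lambda p\qquad\text{for all }M\in K.$$

Under (6.1), $\|(P-\mu)_H\|\lesssim\sqrt n$. So Cauchy–Schwarz gives the same bound with $(P-\mu)_H$ in place of $N$.

Now $X^H-\mu=(Z-Z_H)+(P-\mu)_H$. Comparing the values of (6.2) at a fit $M$ and at $M_0$ yields $\Delta(\mu,M)\le3L_0+\Lambda p$. Hence $\|M-\mu\|^2\lesssim L_0+p$. □

Until Section 6.6, fix a quadrant $Q$ and a label $v$, and let $H=H(Q,v)$. Condition on entries outside $Q$ for which (6.1) holds for $Q$. Then $\tau=\tau_Q$, $\psi=\psi_Q$ and

$$W=(\mu-P)_Q$$

are fixed, with $\max_e|W_e|\lesssim m^{-1/2}$ and $\|W\|\lesssim\sqrt n\le\rho$. Put $\theta=1/V$, so that $\sqrt\theta\lesssim\tau\lesssim\sqrt\theta$. For $e\in Q$, the indicators $\xi_e$ of $e\in H$ are independent Bernoulli$(\theta)$ variables, independent of $Z$. The refit sees the noise

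$$Z^H=X^H-\mu=Z-Z_H-W_H.$$

Let $K_\rho=\{M\in K:\|M-\mu\|\le\rho\}$ and $\mathcal U=U(K_\rho)$. Members of $\mathcal U$ have norm $\lesssim\rho$. Each supremum over $\mathcal U$ below is of a $\Lambda n$-Lipschitz function, so it may be taken over $n^p$ net points at a negligible cost $\lesssim\rho/n^3$. In particular, if $Y$ has independent mean zero entries bounded by $s\lesssim1$, then Hoeffding's inequality gives

$$\mathbb E\sup_{U\in\mathcal U}|\langle Y,U\rangle|\lesssim s\rho\sqrt p\le s\rho^2.\tag{6.3}$$

Let $f(N)$ be the maximum of (6.2) over $K_\rho$. This function is convex in $N$, whatever the shape of $K$. If a fit $M$ to $\mu+N$ lies in $K_\rho$, then for all $N'$,

$$f(N')\ge f(N)+\langle N'-N,U(M)\rangle-\theta n.\tag{6.4}$$

For an exact maximizer, (6.4) holds without the last term. So resampling $Z_e$ lowers $f$ by at most $2\ell|U_e|$, where $U$ belongs to the maximizer. The Efron–Stein inequality now gives, for any fixed matrix $T$,

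$$\operatorname{Var}f(Z+T)\lesssim\rho^2.\tag{6.5}$$

### 6.3. Tilting the noise

We would like to shift the noise along $W$ while hardly changing its distribution. For discrete noise, such as Poisson noise, that is impossible. We reweight the distribution instead.

Let $Z_e'$ be an independent copy of $Z_e$, and put $h_e(z)=\Pr(Z_e'<z)-\Pr(Z_e'>z)$. Relative to the law of $Z_e$, the variables $\max(Z_e,Z_e')$ and $\min(Z_e,Z_e')$ have densities $1+h_e$ and $1-h_e$. Hence $\mathbb Eh_e(Z_e)=0$ and

$$\gamma_e:=\mathbb E[Z_eh_e(Z_e)]=\tfrac12\mathbb E|Z_e-Z_e'|\ge\frac{\operatorname{Var}(Z_e)}{2\ell}\gtrsim1.$$

Put $\lambda_e=W_e/\gamma_e$. Since $|\lambda_e|\lesssim m^{-1/2}$, we have $|\lambda_e|\le1$. For $|s|\le1$,

$$R_s=\prod_{e\in Q}\big(1+s\lambda_eh_e(Z_e)\big)$$

is a probability density under which $Z_e$ has mean $sW_e$ for $e\in Q$.

**Lemma 4.** *There is $s_0\in(0,1]$ with $s_0\gtrsim n^{-1/2}$ such that, for $|s|\le s_0$ and any fixed $T$,*

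$$\big|\mathbb E[(R_s-1)f(Z+T)]\big|\lesssim|s|\sqrt n\,\rho,\qquad\big|\mathbb E[(R_s+R_{-s}-2)f(Z)]\big|\lesssim s^2n\rho.$$

*Proof.* Let $\chi=1+\sum_e\lambda_e^2\lesssim n$ and $s_0=\chi^{-1/2}$. When the product $R_s$ is expanded, distinct terms are orthogonal. The terms of odd degree cancel in $R_s+R_{-s}$. Since $|h_e|\le1$,

$$\mathbb E(R_s-1)^2\le e^{s^2\chi}-1\le2s^2\chi,\qquad\mathbb E(R_s+R_{-s}-2)^2\le4\big(\cosh(s^2\chi)-1\big)\le4s^4\chi^2.$$

Both variables have mean zero, so Cauchy–Schwarz and (6.5) give the result. □

The next lemma says that $f$ is nearly linear along a short segment in the direction $W$.

**Lemma 5.** *For $0<t\le s_0$,*

$$\mathbb E\big[f(Z+tW)+f(Z-tW)-2f(Z)\big]\lesssim t^2n\rho+t\rho^2/\sqrt m.$$

*Proof.* Let $s=\pm t$. Independently for each $e\in Q$, with probability $|s\lambda_e|$, replace $Z_e$ by $\max(Z_e,Z_e')$ if $s\lambda_e>0$ and by $\min(Z_e,Z_e')$ otherwise. The resulting matrix $Y$ has density $R_s$.

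Moreover $\mathbb E[Y\mid Z]=Z+sW\circ\kappa$. In the two cases, $\gamma_e\kappa_e$ equals $\mathbb E[(Z_e'-Z_e)_+\mid Z_e]$ and $\mathbb E[(Z_e-Z_e')_+\mid Z_e]$ respectively, and we set $\kappa_e=1$ outside $Q$. The $\kappa_e$ are independent, have mean one, and satisfy $0\le\kappa_e\lesssim1$. By Jensen's inequality,

$$\mathbb E[R_sf(Z)]=\mathbb Ef(Y)\ge\mathbb Ef(Z+sW\circ\kappa)\ge\mathbb Ef(Z+sW)-t\,\mathbb E\sup_{U\in\mathcal U}|\langle W\circ(\kappa-1),U\rangle|.$$

By (6.3), the last term is $\lesssim t\rho^2/\sqrt m$. Add the inequalities for $s=t$ and $s=-t$, and apply Lemma 4. □

### 6.4. Stability of one inner product

We now show that the holdout has little effect on the optimal value. For a fixed matrix $T$, let $\Gamma(T)=f(Z^H+T)-f(Z+T)$.

**Lemma 6.** *If $\theta\le s_0$, then $\mathbb E|\Gamma(T)|\lesssim\theta\rho^2$.*

*Proof.* Let $Y$ agree with $Z$ outside $H$. For $e\in H$, draw $Y_e$ afresh from the density $1-\lambda_eh_e$, which has mean $-W_e$. Then $\mathbb E[Y\mid Z,H]=Z^H$. After averaging over $H$, the matrix $Y$ has density $R_{-\theta}$. Jensen's inequality and Lemma 4 give

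$$\mathbb E\Gamma(T)\le\mathbb Ef(Y+T)-\mathbb Ef(Z+T)\lesssim\theta\sqrt n\,\rho\le\theta\rho^2.$$

For a bound in the other direction, let $U^*\in\mathcal U$ belong to a maximizer at $Z+T$. Then

$$\Gamma(T)\ge-\sum_{e\in Q}\xi_e(Z_e+W_e)U_e^*.$$

Given $Z$, this sum has mean $\theta\langle Z_Q+W,U^*\rangle$ and variance $\lesssim\theta\rho^2$. By (6.3), its expected absolute value is $\lesssim\theta\rho^2+\sqrt\theta\rho$. This is $\lesssim\theta\rho^2$ because $\theta\rho^2\ge n/V\ge1$.

We have bounded both $\mathbb E\Gamma$ and the expected negative part $\mathbb E\Gamma_-$, and $|\Gamma|=\Gamma+2\Gamma_-$. □

Let $I$ be the indicator that both $\widehat M$ and $M^H$ lie in $K_\rho$.

**Lemma 7.** $\mathbb E\big[I\,|\langle W,U(M^H)-U(\widehat M)\rangle|\big]\lesssim\varepsilon\rho^2$.

*Proof.* Take $t=\theta^{1/2}n^{-1/4}$. Then $\theta\le t$ and $\theta/t=t\sqrt n\le\varepsilon$. If $t>s_0$, then $\varepsilon\gtrsim1$ and Cauchy–Schwarz suffices.

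Suppose that $t\le s_0$. When $I=1$, (6.4) gives

$$t\langle W,U(M^H)\rangle\le f(Z^H+tW)-f(Z^H)+\theta n,$$

$$-t\langle W,U(\widehat M)\rangle\le f(Z-tW)-f(Z)+\theta n.$$

Add these, and repeat with $-W$ in place of $W$. We find that

$$tI\,|\langle W,U(M^H)-U(\widehat M)\rangle|\le\big[f(Z+tW)+f(Z-tW)-2f(Z)\big]+\sum_{s\in\{-t,0,t\}}|\Gamma(sW)|+2\theta n.$$

This also holds when $I=0$, since the bracket is nonnegative by convexity. Take expectations and divide by $t$. Lemmas 5 and 6 give a bound

$$\lesssim tn\rho+\rho^2/\sqrt m+\theta\rho^2/t\lesssim\varepsilon\rho^2.\qquad\square$$

### 6.5. The held out sum

For $U\in\mathcal U$, put $y(U)=(U+\phi'(\mu)-\phi'(P))_Q$, so that $\|y(U)\|\lesssim\rho$. Write $y^H=(\phi'(M^H)-\phi'(P))_Q$. This equals $y(U(M^H))$ when $M^H\in K_\rho$.

**Lemma 8.** *We have*

$$\mathbb E\Big[I\,\Big|\frac1\theta\sum_{e\in H}(X_e-P_e)\psi(y_e^H)-\langle W,y^H\rangle\Big|\Big]\lesssim\frac{\rho^2}{\sqrt{\theta m}}\le\varepsilon\rho^2.$$

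*Proof.* On $Q$ we have $X-P=W+Z$. The difference to be bounded is therefore

$$\langle W,\psi(y^H)-y^H\rangle+\frac1\theta\sum_{e\in Q}(\xi_e-\theta)W_e\psi(y_e^H)+\frac1\theta\sum_{e\in H}Z_e\psi(y_e^H).$$

Since $|\psi(x)-x|\le x^2/\tau$, the first term is $\lesssim\rho^2/\sqrt{\theta m}$ in absolute value.

In the second term $y^H$ depends on $H$, so we take a supremum. For fixed $U$, the sum $\sum(\xi_e-\theta)W_e\psi(y_e(U))$ has variance $\lesssim\theta\rho^2/m$ and terms of size $\lesssim\sqrt{\theta/m}$. By Bernstein's inequality, the expected supremum of its absolute value is

$$\lesssim\sqrt{\theta/m}\,(\rho\sqrt p+p)\lesssim\sqrt{\theta/m}\,\rho^2.$$

Dividing by $\theta$ gives the required bound.

For the third term, condition on $H$ and on the entries outside $H$. This fixes $M^H$, and leaves the $Z_e$ for $e\in H$ independent with mean zero. So $\sum_HZ_e\psi(y_e^H)$ has conditional second moment $\lesssim\sum_H\psi(y_e^H)^2$. Another use of Bernstein's inequality gives

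$$\mathbb E\sup_{U\in\mathcal U}\sum_{e\in Q}\xi_e\psi(y_e(U))^2\lesssim\theta\rho^2+\sqrt{\theta\tau^2\rho^2p}+\tau^2p\lesssim\theta\rho^2.$$

Bound $I$ by the indicator of $M^H\in K_\rho$, which the conditioning fixes. The third term then contributes $\lesssim\rho/\sqrt\theta\le\rho^2/\sqrt{\theta m}$. □

### 6.6. Proof of Theorem 1

By (3.1) and (3.2), $L(K)-\Delta(\mu,P)-\mathrm{RBCV}(K)$ is the sum over $Q$, and the average over $v$, of

$$V\sum_{e\in H}(X_e-P_e)\psi_Q(y_e^H)-\big\langle(\mu-P)_Q,\phi'(\widehat M)-\phi'(P)\big\rangle,\qquad H=H(Q,v).$$

Restrict to the event of Lemma 3. By Lemmas 7 and 8, each of these terms then has expected absolute value $\lesssim\varepsilon\rho^2$. The same is true of the whole error, whether we average over $v$ or use only $v=1$. Finally $\rho^2\lesssim L_0+p\le L(K)+p$, and Markov's inequality gives the theorem. □

## 7. Examples on the holdout size

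For $m=n$, the bound in Theorem 1 is useful when $V/\sqrt n$ and $n/V$ both exceed a suitable power of $\log n$. This section shows what can happen outside that range.

We take $m=n$ to be a multiple of 4, with standard Gaussian noise, squared error and exact fits. We set $q=0$, so that $P=0$. The choice is between a model $K$ and the model $\{0\}$, whose criterion value is zero.

**Theorem 2.** *(a) If $2\le V=o(\sqrt n)$, there are signals satisfying (A2) and models $K$ of rank at most one with $L(K)=O_p(1)$, for which RBCV chooses $\{0\}$ and has loss at least $n/2$, with probability tending to one. This holds with or without clipping.*

*(b) If $V\ge n^{1+c}$ for a fixed $c>0$, the same conclusion holds for the clipped criterion. Without clipping, there are finite models $K$ of rank one for which the following holds when $\mu=0$. With probability tending to one, every refit equals the full data fit, and RBCV chooses $K$ and has loss $n/2$, while $\{0\}$ has loss zero.*

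### 7.1. Large holdouts

*Proof of (a).* Let $\theta=1/V$ and $\omega^2=n(1+\theta/8)$. Choose $u\in\{\pm1\}^n$ summing to zero over each half of the rows, and let $\mu=\omega u\mathbf 1'/n$. Then $\|\mu\|=\omega$, and (A2) holds with $S=0$. Take

$$K=\{s\mu:s\in\mathbb R\}\cup\{\mathbf 1z':z\in\mathbb R^n\}.$$

The fit to $Y$ is its projection on the first or the second subspace, according to which of

$$g_1(Y)=\langle Y,\mu/\omega\rangle^2\quad\text{and}\quad g_2(Y)=\|Y'\mathbf 1\|^2/n$$

is larger. We have $g_1(X)=\omega^2+O_p(\sqrt n)$ and $g_2(X)=n+O_p(\sqrt n)$, while $\theta\sqrt n\to\infty$. So with probability tending to one, $\widehat M$ is in the first subspace and $\|\widehat M\|^2\ge n$. Its loss is $O_p(1)$.

We next show that every refit is in the second subspace. For one holdout $H$, the variable $\langle X_H,\mu/\omega\rangle$ has mean $\theta\omega/4$ and variance at most $\theta$. Let $s_j$ and $t_j$ be the $j$th column sums of $X$ and $X_H$. Both have mean zero, with $\mathbb Es_j^4=O(n^2)$ and $\mathbb Et_j^4=O(\theta^2n^2)$. In the $n/2$ columns that meet the quadrant, $\mathbb E(s_j-t_j)^2\ge n-\theta n/2$. The columns are independent, and so

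$$g_2(X^H)-g_2(X)=\frac1n\sum_jt_j(t_j-2s_j)$$

has mean at least $-\theta n/4$ and variance $O(\theta n)$.

Apply Chebyshev's inequality to these two variables, with deviations $\theta\omega/100$ and $\theta n/100$. The total failure probability over the $4V$ holdouts is $O(V^2/n)=o(1)$. Using $\theta\le1/2$, we get with probability tending to one that for every $H$,

$$g_1(X^H)\le\omega^2(1-0.23\,\theta)^2\le n(1-0.3\,\theta)<n(1-0.27\,\theta)\le g_2(X^H).$$

Thus $M_{ij}^H=z_j^H$, where $z_j^H=(s_j-t_j)/n$.

It remains to bound $\sum_{(i,j)\in H}X_{ij}\psi_Q(z_j^H)$. We use only $|\psi_Q(x)|\le|x|$ and $\mathbb E[(z_j^H)^2\mid H]\le3/n$. Conditioning on $H$ and the entries outside it shows that the noise part has second moment $O(\theta n)$. In each column, the sum of $\mu_{ij}$ over $H$ has mean zero and variance $O(\theta)$. So the signal part has expected absolute value $O(\sqrt{\theta n})$.

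Summed over the holdouts, the correction in (3.2) is $O_p(\sqrt{nV})=o_p(n)$. Hence $\mathrm{RBCV}(K)\ge n/2-o_p(n)$. The model $\{0\}$ is chosen, and its loss is $\omega^2/2\ge n/2$. □

### 7.2. Small holdouts

*Proof of (b).* We may assume that $c\le1/2$. For the clipped criterion, take $\mu=n^{-1/2}\mathbf 1\mathbf 1'$ and $K=\{\mu\}$. The correction is at most

$$\sum_Q\tau_Q\Big|\sum_{e\in Q}X_e\Big|=O_p(n^{3/2}/\sqrt V)=o_p(n).$$

So $\mathrm{RBCV}(K)=n/2-o_p(n)$, and $\{0\}$ is chosen.

Now remove the clipping and let $\mu=0$. Draw $\lceil e^n\rceil$ independent uniform unit vectors $z_l\in\mathbb R^n$, and let $K=\{\mathbf 1z_l'\}$. We prove the claim for this random $K$. By Fubini's theorem it then holds for some nonrandom sequence of models.

The fit to $Y$ maximizes $\langle Y'\mathbf 1,z_l\rangle$. Let $g=X'\mathbf 1$, so that $\|g\|/n\to1$ in probability. The variables $x_l=\langle g,z_l\rangle/\|g\|$ are independent, with density proportional to $(1-x^2)^{(n-3)/2}$. Their upper tail probability $\pi$ satisfies $n^{-1}\log\pi(x)\to\frac12\log(1-x^2)$ for $0<x<1$. Relabel them in decreasing order. Then $x_1\in[0.6,0.95]$ with probability tending to one.

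The hazard rate $-\pi'/\pi$ is $O(n)$ on $[-1,0.95]$. For $x\le0$ this holds because $\pi\ge1/2$. For $x>0$ it holds because the density changes by a bounded factor over $[x,x+1/n]$. So $n(x_1-x_l)$ is at least a constant times $\log(\pi(x_l)/\pi(x_1))$.

The ratios $\pi(x_l)/\pi(x_1)$ are jointly distributed as $E_l/E_1$, where $E_l$ is the $l$th arrival time of a unit Poisson process. By the strong law, $\inf_{l\ge2}\log(E_l/E_1)/\log l>0$ almost surely. With probability tending to one, therefore,

$$n(x_1-x_l)\ge\frac{\log l}{\log n}\qquad\text{for all }l\ge2.\tag{7.1}$$

There are at most $n^2$ nonempty holdouts. By binomial and Gaussian tail bounds, with probability tending to one each has at most $2n^{1-c}$ entries, and each vector $d=X_H'\mathbf 1$ has $\|d\|^2\le n^{1-c/2}$. The refit then maximizes $\lambda x_l-\langle d_\perp,z_l\rangle$, where $\lambda\ge n/2$ and $d_\perp$ is the part of $d$ orthogonal to $g$.

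Condition on $X$, the labels and the $x_l$. The part of $z_l$ orthogonal to $g$ is uniform on a sphere of radius at most one in $n-1$ dimensions. Hence

$$\Pr\big(|\langle d_\perp,z_l\rangle|\ge y\big)\le2\exp(-n^{c/2}y^2/4).$$

By (7.1), this refit differs from $\widehat M$ with conditional probability at most

$$\sum_{l\ge2}4\exp\Big(-\frac{n^{c/2}(\log l)^2}{64(\log n)^2}\Big)=o(n^{-2}).$$

So with probability tending to one, all refits equal $\widehat M$. The criterion is then $n/2-\langle X,\widehat M\rangle=n/2-\|g\|x_1<0$, and $K$ is chosen. □

### 7.3. Summary

Each refit leaves out about $n^2/(4V)$ entries of an $n\times n$ matrix. Table 1 restates Theorems 1 and 2 in those terms.

**Table 1.** *Behavior of RBCV on square matrices with holdouts of about $n^\alpha$ entries, under (A1) and (A2), for a bounded number of models of bounded rank*

| Holdout exponent | Outcome |
|---|---|
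| $\alpha<1$ | Excess loss can be of order $n$. Without clipping, the criterion can reduce to the training error and overfit. |
| $1<\alpha<3/2$ | The loss is at most $1+o_p(1)$ times the oracle loss, plus $o_p(n)$, for all such models. |
| $3/2<\alpha<2$ | Excess loss can be of order $n$. Every refit can lose a signal that the full fit finds, so the criterion underfits. |

## 8. Discussion

One holdout scheme, with one holdout size, matches the oracle across outer product models under the conditions of Section 3. It uses no formula for the loss and no model for the noise distribution.

The exponent $3/2$ has a simple explanation. Removing a fraction $\theta$ of a square matrix changes the optimal value by about $\theta n$. Two fits whose inner products with $\mu-P$ differ by order $n$ are typically separated in objective value by order $\sqrt n$, because of the noise in that direction. When $\theta n\ll\sqrt n$, the refit may jump, but with high probability it lands on a fit with nearly the same inner product.

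The main limitation is computational. The theorem concerns nearly global optimizers, and exact NMF is NP-hard in general [Vavasis (2009)]. We have not shown that it holds for the local optima found by alternating algorithms. Near optimality enters only through Lemma 3 and inequality (6.4), so those are the two steps that such an extension would have to replace.

The bounds carry powers of $\log n$, and we have not studied the method numerically. We do not claim that the rate $n^{-1/8}$ is best possible. The examples in Section 7 were built to show the limits of a guarantee that is uniform over models, and they concern this criterion only. A particular model, such as the NMF, may tolerate a wider range of holdouts. Correlated noise, very sparse counts and matrices with $m<\sqrt n$ remain open.
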